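# Stochastic Zeroth-Order Annealing Attains the Convex Rate on Rotated Separable Multi-Objective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finding an $\epsilon$-stationary point of a smooth non-convex black-box function in dimension $d$ takes $\Theta(d\epsilon^{-4})$ noisy evaluations, and for non-smooth functions even approaching such a point takes exponentially many. This paper shows that both barriers disappear when the objectives are separable in some unknown orthonormal basis. A rotation-invariant algorithm, SZA (stochastic zeroth-order annealing), finds an $\epsilon$-Pareto stationary point of a fixed number of such objectives with $\tilde{\mathcal O}(d\epsilon^{-2})$ two-point queries. Without smoothness, it comes within distance $\delta$ of such a point at a cost polylogarithmic in $1/\delta$. The components may be arbitrarily non-convex, and the basis is never estimated. The rate is optimal up to logarithms, even for convex objectives with a known basis. The proof rests on a first-passage inequality for geometric cooling that holds for every one-dimensional potential.

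**Keywords:** multi-objective optimization; zeroth-order optimization; simulated annealing; query complexity

**MSC:** 90C29; 90C56; 60J60

## 1. Introduction

Black-box multi-objective optimization (MOO) seeks trade-offs between objectives that can only be evaluated with noise. Li et al. [1] proposed the stochastic zeroth-order multi-gradient algorithm (SZMG) for this task. In terms of the unsquared gradient norm $\epsilon$, they report $\mathcal O(d^{3/2}\epsilon^{-4})$ queries per objective, assuming only that some weighted sum of the objectives is bounded below.

A main theme of [1] is separability. The earlier method ASMG [2] uses a diagonal covariance and suits separable objectives, whereas SZMG is indifferent to the coordinate system. In the experiments of [1], ASMG is faster on a separable problem and SZMG is better on a randomly rotated one. This raises two questions. How much easier are separable problems? Must a rotation-invariant method give up that advantage?

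This paper shows that separable problems are as easy as convex ones, and that hiding their coordinates costs only logarithmic factors (Table 1).

**Table 1.** Query complexity for a fixed number of objectives. The general bounds are single-objective results, and their lower bounds require large $d$.

| Goal | General objectives | Separable in an unknown basis (this paper) |
|---|---|---|
| Smooth, $\epsilon$-stationary | $\Theta(d\epsilon^{-4})$ [3,4] | $\tilde\Theta(d\epsilon^{-2})$ |
| Lipschitz, $(\delta,\epsilon)$-Goldstein stationary | $\Theta(d\delta^{-1}\epsilon^{-3})$ [4,5] | $\tilde{\mathcal O}(d\epsilon^{-2})$ |
| Lipschitz, within $\delta$ of an $\epsilon$-stationary point | $e^{\Omega(d)}$ [6] | $\tilde{\mathcal O}(d\epsilon^{-2})$ |

The paper makes three contributions.

- SZA attains the rates in Table 1. The smoothness constant, the initial gap and $1/\delta$ enter only through logarithms. As in [1], the bounded weighted sum may be unknown.
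- A lower bound shows that the dependence on $d$ and $\epsilon$ is optimal up to logarithms.
- Two tools are developed: a cooling inequality that is uniform over all potentials, and a high-accuracy simulation of Langevin diffusion from noisy two-point queries.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $\tilde{\mathcal O}$ hides powers of the logarithm $K$ defined in (4).

## 2. Related Work

### 2.1. Gradient-Based MOO

The multi-gradient descent algorithm [7] follows the shortest convex combination of the gradients. Its stochastic versions use $\mathcal O(\epsilon^{-4})$ samples [8,9], or $\mathcal O(\epsilon^{-3})$ under mean-square smoothness [10]. For a convex objective, $\tilde{\mathcal O}(\epsilon^{-2})$ stochastic gradients suffice [11]. Stationarity is also easier in one dimension, where bisection is available [12].

### 2.2. Gradient-Free Methods and Separability

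Akhavan and Tsybakov [13] found that additivity does not improve the minimax optimization error in their gradient-free model. Consensus-based methods that exploit separability are studied in [14,15]. Hidden directions can be recovered from Hessians [16,17]. The active-sampling guarantee of [16] needs exact values, three derivatives, non-degeneracy, and order $d^2$ evaluations per Hessian when there are $d$ components. We know of no earlier $\tilde{\mathcal O}(d\epsilon^{-2})$ stationarity bound for an unknown basis. Passing through a function-value gap of order $\epsilon^2$ does not give one, since that costs $d\epsilon^{-4}$ even for convex functions [18].

### 2.3. Annealing and Simulation of Diffusions

Geometric cooling goes back to [19]. Recent analyses of annealed and zeroth-order Langevin methods concern global optimization [20,21]. The analysis here uses no mixing assumption.

The simulation step combines known ideas: the parametrix expansion [22], importance sampling of its time increments [23], and rejection sampling for diffusions [24,25]. Gopi, Lee and Liu [26] used noisy function differences within rejection sampling to draw from log-concave distributions. Here the transition law of the diffusion itself is required.

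## 3. Preliminaries

### 3.1. Problem Setup

The problem is
$$\min_{z\in\mathbb R^d}H(z)=(h_1(z),\dots,h_M(z)),$$
with initial point $0$. A *query* chooses $i,z,z'$ and returns $h_i(z,w)$ and $h_i(z',w)$ for one fresh sample $w$. For $\lambda$ in the simplex $\Delta^M$, write $H(z)\lambda=\sum_i\lambda_ih_i(z)$.

**Definition 1.** A point $z$ is *$\epsilon$-Pareto stationary* if $\operatorname{conv}\bigcup_i\partial h_i(z)$ contains a vector of norm at most $\epsilon$, where $\partial$ is the Clarke subdifferential. For smooth objectives, this means $\min_{\lambda\in\Delta^M}\|\nabla H(z)\lambda\|\le\epsilon$.

### 3.2. Zeroth-Order Optimization

As in [1], let $H_\nu(z)=\mathbb E\,H(z+\nu\xi)$ with $\xi\sim\mathcal N(0,I)$. For given weights, put $f=H_\nu\lambda$. If the samples are $l$-Lipschitz, then $f$ has bounded derivatives of all positive orders, with $\|\nabla f\|\le l$ and $\|\nabla^2f\|\le l/\nu$.

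With fresh $i\sim\lambda$, $\xi$ and $w$, one query produces
$$D(y,u)=\frac{h_i(y+\nu\xi+su,w)-h_i(y+\nu\xi-su,w)}{2s}.\tag{1}$$
This is odd and $l$-Lipschitz in $u$, a property exploited in [27]. For $u\sim\mathcal N(0,I)$, Gaussian concentration and Taylor's formula give
$$\mathbb P(|D|>t)\le2e^{-t^2/(2l^2)},\qquad \mathbb E\big|\mathbb E[D\mid u]-\langle\nabla f(y),u\rangle\big|\le\frac{lsd}{2\nu}.\tag{2}$$

### 3.3. Langevin Diffusion

The Langevin diffusion at temperature $\theta$ is
$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\theta}\,dW_t.\tag{3}$$
If $f$ is separable in an orthonormal basis, the coordinates of $X$ in that basis are independent one-dimensional diffusions. Running (3) does not require knowing the basis.

## 4. Stochastic Zeroth-Order Annealing Algorithm

Fix $\nu>0$ and $0<\epsilon\le l$. Let $C_H$ be the gap bound in Assumption 3 below, and let $C_0$ be a sufficiently large absolute constant. Set
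$$G=C_H+l\nu\sqrt d,\qquad K=\Big\lceil C_0\log\frac{2MdG}{\nu\epsilon}\Big\rceil,\qquad s=\frac{\nu e^{-K}}d,\tag{4}$$
$$a=\frac{\epsilon}{K^2\sqrt d},\qquad \tau_k=\frac{K^2lG}{\epsilon^3}K^{-k},\qquad\theta_k=a^2\tau_k.\tag{5}$$
Since $G/(\nu\epsilon)\ge l/\epsilon\ge1$, the factor $e^{-K}$ absorbs each fixed polynomial in $K$, $M$, $d$, $l/\epsilon$ and $G/(\nu\epsilon)$ that occurs below.

**Algorithm 1** (Diffusion step). Input: $x$, $\lambda$, $\theta$, and a duration $\eta\le\theta/(64Kl^2)$.

1. Draw $n\ge0$ with probability $2^{-n-1}$. For $1\le i\le n$, set $t_i=\eta V_i^2$ with independent $V_i$ uniform on $[0,1]$. If $\sum_it_i>\eta$, reset $n=0$. Put $t_0=\eta-\sum_{i=1}^nt_i$.
2. Draw independent $u_0,\dots,u_n\sim\mathcal N(0,I)$. Set $y_0=x+\sqrt{2\theta t_0}\,u_0$ and $y_i=y_{i-1}+\sqrt{2\theta t_i}\,u_i$.
3. For $1\le i\le n$, let $c_i$ be $-\sqrt{8\eta/\theta}\,D(y_{i-1},u_i)$ clipped to $[-\frac12,\frac12]$.
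4. Return $y_n$ with probability $\frac12+\mathbf 1_{n\ge1}\prod_{i=1}^nc_i$. Otherwise go back to step 1.

To *simulate for time $T$* means to take $\lceil64Kl^2T/\theta\rceil$ such steps of equal duration, summing to $T$.

**Algorithm 2** (SZA). Input: $\lambda$.

1. Start at $0$.
2. For $k=0,\dots,K$, draw an independent exponential time of mean $\tau_k$, and simulate for that time at temperature $\theta_k$.
3. Return the last point.

Every stage has the same expected cost, because $\tau_k/\theta_k$ is constant.

When the bounded weighted sum is unknown, a poor choice of $\lambda$ may let the diffusion run away. Its displacement then supplies a cutting plane for the weights.

**Algorithm 3** (SZA with weight search). Put $\gamma=\epsilon/K$ and $\mathcal S=\Delta^M$. Repeat at most $CMK$ times:

1. Let $\lambda$ be the centroid of $\mathcal S$, and let $z$ be the output of Algorithm 2.
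2. Estimate $\nabla H_\nu(z)\lambda$ to accuracy $\epsilon/4$. If the estimate has norm at most $3\epsilon/4$, return $(z,\lambda)$.
3. Simulate from $0$ for time $K\tau_0$ at temperature $\theta_0$, ending at $Y$.
4. If $\|Y\|\ge G/\gamma$, estimate $v=(H_\nu(0)-H_\nu(Y))/\|Y\|$ by $\hat v\in[-l,l]^M$, to accuracy $\gamma$ in every entry. If also $\hat v\lambda\ge3\gamma$, replace $\mathcal S$ by $\{\lambda'\in\mathcal S:\hat v\lambda'\le3\gamma\}$.

The two estimators are specified in the proof of Theorem 2.

## 5. Convergence Analysis

The assumptions and results are stated here, and the proofs appear in Appendix B.

**Assumption 1.** $\mathbb E_w[h_i(z,w)]=h_i(z)$ for all $i$ and $z$.

**Assumption 2.** Every $h_i(\cdot,w)$ is $l$-Lipschitz.

**Assumption 3.** There is $\lambda^\circ\in\Delta^M$ with $H(0)\lambda^\circ-\inf_zH(z)\lambda^\circ\le C_H$.

These are the assumptions of [1] with smoothness removed. Assumption 3 is stated there for $H_\nu$. The present form implies that version with $G$ in place of $C_H$.

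**Assumption 4.** There are an orthonormal basis $r_1,\dots,r_d$ and univariate functions $\varphi_{ij}$ with $h_i(z)=\sum_j\varphi_{ij}(\langle r_j,z\rangle)$.

Neither the basis nor the functions are known, and the samples $h_i(\cdot,w)$ need not be separable.

The first result holds without Assumptions 3 and 4.

**Proposition 1.** *Under Assumptions 1 and 2, Algorithm 1 uses at most two queries in expectation. Its output is within total variation distance $e^{-K}$ of the solution of (3) at time $\eta$, started at $x$.*

A noisy method could spend a long time on a plateau and fall off a cliff just before it stops. The next result shows that geometric cooling makes such late discoveries unlikely, whatever the landscape.

**Proposition 2.** *Let $\varphi:\mathbb R\to\mathbb R$ have bounded first and second derivatives, and let $\Lambda>1$. Run its Langevin diffusion through stages with independent exponential durations of means $\tau_k=\tau_0\Lambda^{-k}$ and temperatures $\theta_k=a^2\tau_k$. For a point $b$ other than the starting point, let $p_k(b)$ be the probability that the first visit to $b$ occurs in stage $k$. Then*
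$$p_{k+1}(b)\le\frac{p_k(b)}{\Lambda-1}.$$

These two results lead to the main theorems.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 2 with $\lambda=\lambda^\circ$ returns $z$ with*
$$\mathbb E\|\nabla H_\nu(z)\lambda\|^2\le\epsilon^2,$$
*using $\mathcal O(K^6dl^2/\epsilon^2)$ queries in expectation.*

If every objective has gap at most $C_H$, Theorem 1 applies to any preferred weights. The next theorem needs no knowledge of $\lambda^\circ$.

**Theorem 2.** *Under Assumptions 1–4, with probability at least $0.99$, Algorithm 3 returns $(z,\lambda)$ with $\|\nabla H_\nu(z)\lambda\|\le\epsilon$. It uses $\mathcal O(K^7M(d+M)l^2/\epsilon^2)$ queries in expectation.*

For $M\le d$, this averages $\tilde{\mathcal O}(dl^2/\epsilon^2)$ queries per objective. The cost depends on $\nu$ only logarithmically, so the smoothing can be made negligible.

**Corollary 1.** *Under Assumptions 1, 2 and 4, suppose $\|\nabla H_\nu(z)\lambda\|\le\epsilon$.*

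*(a) If each $h_i$ is $L$-smooth and $\nu=\epsilon/(L\sqrt d)$, then $z$ is $2\epsilon$-Pareto stationary.*

*(b) If $\nu=\delta\epsilon/(2ld)$, then $z$ is within distance $\delta$ of a $2\epsilon$-Pareto stationary point.*

Part (b) implies Goldstein stationarity, so all the new upper bounds in Table 1 follow. The class in Theorem 1 can also be enlarged to contain every convex problem.

**Proposition 3.** *Replace Assumption 4 by $H(z)\lambda^\circ=g(\Pi z)+\sum_{j\le d'}\varphi_j(\langle r_j,z\rangle)$, where $g$ is convex and $\Pi$ projects onto the orthogonal complement of the unknown orthonormal vectors $r_1,\dots,r_{d'}$. After dividing $a$ by $K^2$ and multiplying each $\tau_k$ by $K^2$, Theorem 1 holds with $K^{10}$ in place of $K^6$.*

Finally, the rate cannot be improved.

**Theorem 3.** *Let $8\epsilon\le l$ and $8\epsilon^2\le LC_H$. Suppose an algorithm makes at most $N\ge1$ queries. Suppose it finds an $\epsilon$-Pareto stationary point with probability at least $2/3$ whenever Assumptions 1–3 hold and the objectives are convex, $L$-smooth and separable in the standard basis. Then*
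$$N\Big(1+\frac{\log N}d\Big)\ge c\,\frac{dl^2}{\epsilon^2}.$$

By truncation and Markov's inequality, the same order bounds the expected cost of any algorithm with success probability $0.99$.

## 6. Discussion

For stationarity, the advantage of knowing the separable coordinates is at most polylogarithmic. In particular, rotating a separable Lipschitz function does not produce a benchmark with the difficulty of general non-convex problems.

The results have limitations. The objectives must share one basis, and the dependence on $M$ in Theorem 2 is not shown to be optimal. The iterates need not decrease every objective at each step. The constants and logarithmic powers are not optimized, and no experiments are reported. The ellipsoid and Rastrigin functions of [1] have the form in Assumption 4, but their quadratic growth violates the global Lipschitz assumption of both papers.

## 7. Conclusions

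For a fixed number of objectives that are separable in an unknown basis, Pareto stationarity has two-point query complexity $\tilde\Theta(dl^2/\epsilon^2)$. Geometric cooling attains this rate without learning the basis. Non-orthogonal mixing and the exact dependence on $M$ remain open.

## Appendix A. Extra Lemmas

In this appendix, $dX=-\varphi'(X)dt+\sqrt{2\theta}\,dW$ is one-dimensional, $|\varphi'|\le l$, and $\varphi''$ is bounded. The time $T$ is independent and exponential with mean $\tau$, and $T_b$ is the hitting time of $b$. For bounded $F$ and any stopping time $S$ of $X$, Fubini's theorem gives
$$\mathbb E\int_0^{T\wedge S}F(X_t)\,dt=\tau\,\mathbb E[F(X_T);\,T<S].\tag{A1}$$

Fix $b$. For $y<b$, let $\psi_y$ solve
$$\theta\psi''-\varphi'\psi'=\psi/\tau\tag{A2}$$
on $[y,b]$ with $\psi(y)=1$ and $\psi'(y)=0$. Put $\Psi(y)=\psi_y(b)$. Equation (A2) can be written as
$$(e^{-\varphi/\theta}\psi')'=e^{-\varphi/\theta}\psi/(\theta\tau),\tag{A3}$$
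so $\psi_y'>0$ and $\psi_y>1$ on $(y,b]$. If $\theta/\tau=a^2$, the substitution $\theta\psi'/\psi=ae^\alpha$ turns (A2) into
$$\theta\alpha'=\varphi'-2a\sinh\alpha.\tag{A4}$$

**Lemma A1.** *Let $X_0=x<b$ and $p=\mathbb P(T_b<T)$. Then $p\le1/\Psi(x)$, and for every $y<b$,*
$$\mathbb P(X_T\ge y,\ T<T_b)\le(\Psi(y)-1)\,p.$$

**Proof.** Extend $\psi_y$ by $1$ to the left of $y$. It is $C^1$, piecewise $C^2$, and bounded on $(-\infty,b]$. Itô's formula and (A1) give
$$\mathbb E\,\psi_y(X_{T\wedge T_b})-\psi_y(x)=\mathbb E[\psi_y(X_T);\ X_T\ge y,\ T<T_b].$$
Cancelling the common term yields
$$\Psi(y)\,p+\mathbb P(X_T<y,\ T<T_b)=\psi_y(x).$$
Taking $y=x$ proves the first claim. The second follows from $\psi_y(x)\ge1$ and $\mathbb P(T<T_b)=1-p$. ∎

**Lemma A2.** *Let $\tilde\theta<\theta$ and $\tilde\theta/\tilde\tau=\theta/\tau=a^2$. The corresponding functions satisfy $\tilde\Psi\ge\Psi^{\theta/\tilde\theta}$.*

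**Proof.** Fix $y$. On $(y,b]$, write $\theta\psi_y'/\psi_y=ae^\alpha$ and $\tilde\theta\tilde\psi_y'/\tilde\psi_y=ae^\beta$. Define
$$\zeta=\frac{\theta\alpha-\tilde\theta\beta}{\theta-\tilde\theta},\qquad V=\frac{\theta-\tilde\theta}2\log(1+e^{2\zeta}),\qquad\chi(t)=\frac1{1+e^{-t}}.$$
By (A4), the potential cancels from $\zeta'$, and
$$V'=2a\,\chi(2\zeta)(\sinh\beta-\sinh\alpha).$$
Direct expansion gives
$$a(e^\beta-e^\alpha)=2a\,\chi(\alpha+\beta)(\sinh\beta-\sinh\alpha).$$
Moreover,
$$\alpha+\beta-2\zeta=\frac{\theta+\tilde\theta}{\theta-\tilde\theta}(\beta-\alpha).$$
Since $\chi$ and $\sinh$ are increasing, it follows that $a(e^\beta-e^\alpha)\ge V'$.

As $x\downarrow y$, we have $e^{\alpha(x)}\sim a(x-y)/\theta$ and $e^{\beta(x)}\sim a(x-y)/\tilde\theta$. Thus $\zeta\to-\infty$ and $V\to0$. Therefore
$$\tilde\theta\log\tilde\Psi(y)-\theta\log\Psi(y)=\int_y^ba(e^\beta-e^\alpha)\,dx\ge V(b)\ge0.\qquad∎$$

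**Lemma A3.** *Let $\theta/\tau=a^2\le l^2$, and let $U=\max_{t\le t'\le T}[\varphi(X_{t'})-\varphi(X_t)]$ be the largest rise. Then $\mathbb EU\le C\theta\log(2l/a)$. The same holds with the deterministic horizon $\tau$ in place of $T$.*

**Proof.** Suppose $b>x$ and $\varphi(b)-\varphi(x)=q\theta$ with $q\ge2$. Then $b-x\ge2\theta/l$. By (A3),
$$\Psi(x)\ge\frac1{\theta\tau}\iint_{x<y<y'<b}e^{(\varphi(y')-\varphi(y))/\theta}\,dy\,dy'\ge(a/l)^2e^{q-2}.$$
The last step keeps only $y\le x+\theta/l$ and $y'\ge b-\theta/l$. Apply Lemma A1 to the nearest such point $b$ on each side. From any start, the probability of climbing $q\theta$ above the starting level before $T$ is at most $2(l/a)^2e^{2-q}$.

If $U\ge(q+1)\theta$, such a climb follows the first visit to one of the levels $\varphi(X_0)-n\theta$, $n\ge0$. Doob's inequality gives $\mathbb E\max_{t\le T}|X_t-X_0|\le l\tau+3\sqrt{\theta\tau}$. So the expected number of these levels visited before $T$ is at most
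$$1+(l/a)^2+3l/a\le5(l/a)^2.$$
The strong Markov property and the memorylessness of $T$ now give
$$\mathbb P(U\ge(q+1)\theta)\le10(l/a)^4e^{2-q}.$$
Integrating proves the first claim. The second follows because $\{T\ge\tau\}$ is independent of $X$ and has probability $1/e$. ∎

The last lemma is an estimate of Carne–Varopoulos type: travelling far requires descending.

**Lemma A4.** *Let $X_0=0$ and $t>0$. With probability at least $1-2(1+l\sqrt{t/\theta})e^{1-K}$,*
$$\varphi(0)-\varphi(X_t)\ge\frac{X_t^2}{4t}-2K\theta.$$

**Proof.** Let $b$ be the smallest positive point with $\varphi(0)-\varphi(b)\le b^2/(4t)-2K\theta$, if one exists. In this proof only, set $a=b/(2t)+\sqrt{\theta/t}$ and $\tau=\theta/a^2$.

Solve (A4) on $[-n,b]$ with $\alpha(-n)=0$, and let $\psi>0$ be an associated solution of (A2). The region $|2a\sinh\alpha|\le l$ is invariant, so $e^{|\alpha|}\le1+l/a$. Also,
$$ae^\alpha=a\cosh\alpha+a\sinh\alpha\ge a+(\varphi'-\theta\alpha')/2.$$
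Integrating over $[0,b]$ gives
$$\theta\log\frac{\psi(b)}{\psi(0)}\ge ab-\frac{\varphi(0)-\varphi(b)}2-\theta\log(1+l/a).$$
The process $e^{-t'/\tau}\psi(X_{t'})$, stopped on leaving $(-n,b)$, is a positive martingale. Optional stopping followed by $n\to\infty$ yields
$$\mathbb P(T_b\le t)\le(1+l/a)\exp\frac{a^2t-ab+(\varphi(0)-\varphi(b))/2}\theta\le(1+l\sqrt{t/\theta})e^{1-K},$$
because $a^2t-ab=\theta-b^2/(4t)$. The negative side is symmetric. ∎

## Appendix B. Proofs of the Results in Section 5

**Proof of Proposition 1.** When $n\ge1$, the last factor $c_n$ is odd in $u_n$. Each attempt therefore succeeds with probability exactly $1/2$. An attempt costs at most one query in expectation, so the total is at most two.

Let $\mathcal P_t$ be the semigroup of (3), and let $\mathcal Q_tF(y)=\mathbb EF(y+\sqrt{2\theta t}\,u)$. Take a smooth test function $F$ with bounded derivatives and $|F|\le1$. Define
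$$\mathcal A_tF(y)=-\langle\nabla f(y),\nabla\mathcal Q_tF(y)\rangle=-\frac{\mathbb E[\langle\nabla f(y),u\rangle F(y+\sqrt{2\theta t}\,u)]}{\sqrt{2\theta t}}.$$
Duhamel's formula reads $\mathcal P_\eta=\mathcal Q_\eta+\int_0^\eta\mathcal P_{\eta-t}\mathcal A_t\,dt$. In the supremum norm, $\int_0^\eta\|\mathcal A_t\|dt\le l\sqrt{2\eta/\theta}<1$, so the formula can be iterated indefinitely.

Put $\mathcal B_t=4\sqrt{\eta t}\,\mathcal A_t$. Each $t_i$ has density $1/(2\sqrt{\eta t})$ on $[0,\eta]$. Hence
$$\mathcal P_\eta F=\mathcal Q_\eta F+\sum_{n\ge1}2^{-n}\,\mathbb E\big[\mathbf 1_{t_1+\dots+t_n\le\eta}\ \mathcal Q_{t_0}\mathcal B_{t_1}\cdots\mathcal B_{t_n}F\big].\tag{A5}$$

Before acceptance, $y_n$ has law $\mathcal N(x,2\theta\eta I)$. The mean of $F$ at the returned point is thus given by (A5) with $\mathcal B_t$ replaced by
$$\tilde{\mathcal B}_tF(y)=\mathbb E\big[\operatorname{clip}\big(-\sqrt{8\eta/\theta}\,D(y,u)\big)F(y+\sqrt{2\theta t}\,u)\big].$$
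Since $l\sqrt{8\eta/\theta}\le(8K)^{-1/2}$, both operators have norm at most $1/2$. By (2),
$$\|\tilde{\mathcal B}_t-\mathcal B_t\|\le\tfrac12e^{-K}+\int_{1/2}^\infty2e^{-4Kr^2}dr\le e^{-K}.$$
Replacing the factors one at a time bounds the total error by $\sum_{n\ge1}2^{-n}n2^{1-n}e^{-K}\le e^{-K}$. ∎

**Proof of Proposition 2.** By reflection, assume that $b$ lies to the right of the start. Let $x$ be the position at the end of stage $k$, and let $E$ be the event that $b$ has not been visited by then. Write $\Psi_k$ for the function $\Psi$ of stage $k$.

Average Lemma A1 over the position at the start of stage $k$, on the event that $b$ is still unvisited. This gives
$$\mathbb P(x\ge y,\ E)\le(\Psi_k(y)-1)\,p_k(b)\qquad(y<b).$$
Taking the supremum over $y$ with $\Psi_k(y)\le r$ shows that $\mathbb P(\Psi_k(x)\le r,\ E)\le(r-1)p_k(b)$ for $r\ge1$. By Lemmas A1 and A2,
$$p_{k+1}(b)\le\mathbb E[\Psi_{k+1}(x)^{-1};E]\le\mathbb E[\Psi_k(x)^{-\Lambda};E]\le p_k(b)\int_1^\infty\Lambda r^{-\Lambda-1}(r-1)\,dr=\frac{p_k(b)}{\Lambda-1}.\qquad∎$$

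**Proof of Theorem 1.** Gaussian smoothing preserves Assumption 4. Thus $f(z)=\sum_j\varphi_j(\langle r_j,z\rangle)$ with smooth $\varphi_j$, $|\varphi_j'|\le l$ and $|\varphi_j''|\le l/\nu$. We first analyze the exact diffusion.

*Step 1: a bound for one coordinate.* Fix $j$, drop the index, and normalize $\varphi(0)=0$. Let $x_k$ be the position at the start of stage $k$, and let $Z$ be the final position. Let $m_k$ and $U_k$ be the minimum and the largest rise of $\varphi(X)$ in stage $k$. Put $R=-m_0$.

For later use, fix $B\in(0,\infty]$, and let $E$ be the event that level $-B$ is never reached. We claim that
$$\mathbb P(E^c)\le4\,\mathbb P(R\ge B),\qquad\mathbb E[\varphi'(Z)^2;E]\le\frac{8\,\mathbb E\min(R,B)}{\tau_0}+\frac{C\epsilon^2}{dK}.\tag{A6}$$

A level below the starting value is first reached at one of at most two points, the nearest on each side. Apply Proposition 2 with $\Lambda=K$ to both points. The first claim follows from $2\sum_{k\ge0}(K-1)^{-k}\le4$.

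For the second claim, let $J$ be the length of the set of levels $q\ge-B$ with $m_K\le q<\varphi(x_K)$. These are the levels descended through in the last stage. For each such $q$, let $i\le K$ be the smallest index such that $\varphi(X)>q$ from the start of stage $i$ to the start of stage $K$. For the process restarted at stage $i$, level $q$ is first reached in stage $K$. Note that
$$2(K-1)^{-(K-i)}\le8\tau_K/\tau_i.$$
There are two cases.

- If $i=0$, then $q\in[-B,0)$. By Proposition 2, the event has probability at most $8(\tau_K/\tau_0)\,\mathbb P(R\ge-q)$.
- If $i\ge1$, minimality gives $q\in[m_{i-1},\varphi(x_i))$. This interval is determined at the start of stage $i$ and has length at most $U_{i-1}$. Conditionally on the history up to that time, Proposition 2 bounds the probability by $8\tau_K/\tau_i$.

Integrating over $q$ and using Lemma A3 gives
$$\frac{\mathbb EJ}{\tau_K}\le\frac{8\,\mathbb E\min(R,B)}{\tau_0}+8\sum_{i=1}^K\frac{\mathbb EU_{i-1}}{\tau_i}\le\frac{8\,\mathbb E\min(R,B)}{\tau_0}+CK^2a^2\log\frac{2l}a.$$

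On the event that $-B$ was not reached before stage $K$, apply Itô's formula to $\varphi$ during that stage, stopping at level $-B$. The decrease of $\varphi$ is at most $J$, so (A1) gives
$$\tau_K\,\mathbb E[\varphi'(Z)^2-\theta_K\varphi''(Z);E]\le\mathbb EJ.$$
By (4) and (5), $\log(2l/a)\le K$ and $\theta_Kl/\nu\le a^2$. Since $K^3a^2=\epsilon^2/(dK)$, this proves (A6).

*Step 2: summation.* Take $B=\infty$. Separability gives
$$\sum_jR_j\le\sum_j(\varphi_j(0)-\inf\varphi_j)=f(0)-\inf f\le G.$$
For the exact diffusion, summing (A6) therefore yields
$$\mathbb E\|\nabla f(z)\|^2\le8G/\tau_0+C\epsilon^2/K\le\epsilon^2/2.$$

*Step 3: simulation.* The expected number of calls to Algorithm 1 is at most
$$N_0=(K+1)(1+64Kl^2/a^2)=\mathcal O(K^6dl^2/\epsilon^2).$$
Proposition 1 gives the query bound. It also couples the simulated and exact outputs except with probability $N_0e^{-K}$. This changes the expected squared gradient norm by at most $l^2N_0e^{-K}\le\epsilon^2/2$. ∎

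**Proof of Theorem 2.** *Step 1: estimators.* For $i\sim\lambda$ and $u\sim\mathcal N(0,I)$, the vector
$$\frac{h_i(z+\nu u,w)-h_i(z-\nu u,w)}{2\nu}\,u$$
has mean $\nabla f(z)$. Its second moment is at most $Cdl^2$, by the concentration argument in (2) and Cauchy–Schwarz. Median-of-means estimation gives accuracy $\epsilon/4$, except with probability $e^{-K}$, from $\mathcal O(Kdl^2/\epsilon^2)$ queries.

The variable $(h_i(\nu\xi,w)-h_i(Y+\nu\xi,w))/\|Y\|$ lies in $[-l,l]$ and has mean $v_i$. Averaging $\mathcal O(Kl^2/\gamma^2)$ copies gives accuracy $\gamma$, except with probability $e^{-K}$.

Each round thus costs $\mathcal O(K^6(d+M)l^2/\epsilon^2)$ queries in expectation. All estimates in all rounds are accurate with probability at least $0.995$. On that event, any returned pair is correct.

*Step 2: there are few cuts.* Suppose the estimates are accurate. Since $\|Y\|\ge G/\gamma$, Assumption 3 gives $v\lambda^\circ\le\gamma$, and so $\hat v\lambda^\circ\le2\gamma$. Hence $\mathcal S$ always contains $(1-t)\lambda^\circ+t\Delta^M$ with $t=\gamma/(2l)$.

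Grünbaum's theorem [28] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Each cut retains a subset of such a halfspace. Comparing $(M-1)$-dimensional volumes bounds the number of cuts by $3(M-1)\log(2l/\gamma)\le3MK$.

*Step 3: each round makes progress with constant probability.* Condition on the past and consider the exact diffusions. Put $B=\epsilon^2\tau_0$. Let $\bar R_j$ be the largest descent of $\varphi_j$ below its initial value during the run that produces $Y$. The duration of this run is deterministic, so the $\bar R_j$ are independent. Define
$$S=\sum_j\min(\bar R_j/B,1).$$

Suppose first that $\mathbb ES\le10^{-3}$. Stage $0$ of Algorithm 2 lasts longer than $K\tau_0$ with probability $e^{-K}$, so
$$\sum_j\mathbb E\min(R_j/B,1)\le\mathbb ES+de^{-K}\le0.002.$$
By (A6) and Markov's inequality,
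$$\mathbb P(\|\nabla f(z)\|>\epsilon/2)\le0.008+4(0.016+C/K)\le0.1.$$
When $\|\nabla f(z)\|\le\epsilon/2$, an accurate estimate makes the algorithm stop.

Suppose instead that $\mathbb ES>10^{-3}$. Independence gives $\mathbb ES^2\le\mathbb ES+(\mathbb ES)^2$. By the Paley–Zygmund inequality, $\sum_j\bar R_j\ge B/2000$ with probability at least $1/4004$.

Write $\Gamma=f(0)-f(Y)$. Then $\Gamma\ge\sum_j(\bar R_j-\bar U_j)$, where $\bar U_j$ is the largest rise in coordinate $j$. Lemma A3 with horizon $K\tau_0$ gives
$$\sum_j\mathbb E\bar U_j\le CKd\theta_0=CB/K^3.$$
Apply Markov's inequality to this sum, and Lemma A4 to each coordinate. With probability at least $1/5000$,
$$\Gamma\ge\frac B{4000}\qquad\text{and}\qquad\Gamma\ge\frac{\|Y\|^2}{4K\tau_0}-\frac{2B}{K^3}.$$
For large $C_0$, these imply $\Gamma\ge\|Y\|^2/(8K\tau_0)$. Multiplying by the first bound gives
$$\Gamma\ge\frac{\epsilon\|Y\|}{\sqrt{32000K}}\ge4\gamma\|Y\|.$$
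Also, $\|Y\|\ge\Gamma/l\ge K^2G/(4000\epsilon)\ge G/\gamma$. Accurate estimates therefore produce a cut.

The simulation error changes these probabilities negligibly. In either case, with conditional probability at least $1/6000$, the round produces a point that forces a stop or a cut under accurate estimates. By a binomial tail bound, the chance that $CMK$ rounds pass with at most $3MK$ such rounds is below $0.005$. Steps 1 and 2 complete the proof. ∎

**Proof of Corollary 1.** Part (a) follows from $\|\nabla H(z)\lambda-\nabla H_\nu(z)\lambda\|\le L\nu\sqrt d$.

For (b), work in the hidden coordinates and write the unsmoothed weighted sum as $\sum_j\phi_j(z_j)$. The $j$-th entry of $\nabla H_\nu(z)\lambda$ is $\mathbb E\phi_j'(z_j+\nu\xi_j)$. Put $r=2l\sqrt d/\epsilon$. Conditioning on $|\xi_j|\le r$ changes this mean by at most $2l/r=\epsilon/\sqrt d$.

The set $\bigcup_{|t-z_j|\le\nu r}\partial\phi_j(t)$ is a compact interval, because $\partial\phi_j$ is upper semicontinuous with nonempty compact interval values. It thus contains the conditional mean. Choose $y_j$ with $|y_j-z_j|\le\nu r=\delta/\sqrt d$ whose subdifferential contains that mean. Then $\|y-z\|\le\delta$, and
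$$\prod_j\partial\phi_j(y_j)=\partial(H\lambda)(y)\subseteq\sum_i\lambda_i\partial h_i(y)$$
contains a vector of norm at most $2\epsilon$. The equality holds because the limiting gradients of a separable function form a product set. ∎

**Proof of Proposition 3.** Smoothing preserves the decomposition, and the proof of Theorem 1 handles the separable coordinates. It remains to treat the diffusion in the range of $\Pi$. Denote its smoothed potential again by $g$, its position at the start of stage $k$ by $x_k$, and the duration of that stage by $T^{(k)}$.

The gradient flow $\Phi_t$ of a convex $g$ is non-expansive, does not increase $\|\nabla g\|$, and satisfies [29, Chapter 3]
$$\|\nabla g(\Phi_tx)\|\le\|\nabla g(y)\|+\|x-y\|/t\qquad\text{for all }x,y.$$
Itô's formula and the monotonicity of $\nabla g$ give $\mathbb E\|x_{k+1}-\Phi_{T^{(k)}}x_k\|^2\le2da^2\tau_k^2$.

Let $y_0$ minimize $g(y)+\|y\|^2/(2\tau_0)$. Set $y_{k+1}=\Phi_{T^{(k)}}x_k$ if $T^{(k)}\ge\tau_k/(4K^2)$, and $y_{k+1}=\Phi_{T^{(k)}}y_k$ otherwise. Let $e_k$ and $g_k$ be the $L^2$ norms of $\|x_k-y_k\|/\tau_k$ and $\|\nabla g(y_k)\|$. Then $e_0=g_0\le\sqrt{2G/\tau_0}\le\sqrt2\,\epsilon/K^2$.

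The second alternative has probability at most $1/(4K^2)$. The expectation of $(\tau_k/T^{(k)})^2$ over the first is at most $4K^2$. Hence
$$e_{k+1}\le e_k/2+Ka\sqrt{2d},\qquad g_{k+1}\le g_k+2Ke_k.$$
Since now $a\sqrt d=\epsilon/K^4$, we get $e_k\le2^{-k}e_0+3\epsilon/K^3$ and $g_{K+1}\le C\epsilon/K$. The $L^2$ norm of $\nabla g(x_{K+1})$ is at most $g_{K+1}+(l/\nu)\tau_{K+1}e_{K+1}\le C\epsilon/K$. Step 3 of the proof of Theorem 1 finishes the argument. ∎

**Proof of Theorem 3.** We use Assouad's method, following the approach of [18]. Put $\rho=4\epsilon/(L\sqrt d)$. Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(t)=L\max(-\rho,\min(t,\rho))$. For a uniformly random $v\in\{\pm1\}^d$, give all objectives the samples
$$f_v(z)+\langle w,z\rangle+\rho\sqrt d\,w_0,\qquad f_v(z)=\sum_j\phi(z_j-\rho v_j),$$
where $(w_0,w)\sim\mathcal N(0,\sigma^2I_{d+1})$ and $\sigma^2=l^2/(C(d+\log N))$.

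The function $f_v$ is convex, $L$-smooth and $4\epsilon$-Lipschitz, with gap $8\epsilon^2/L\le C_H$. Conditioning each sample on $\|w\|\le l/2$ enforces Assumption 2 and preserves Assumption 1. It changes the law of $N$ queries by at most $0.01$ in total variation. We may therefore analyze Gaussian noise.

Flipping $v_j$ changes $f_v(z)$ by $\pm q(z_j)$, where $q(t)=\phi(t+\rho)-\phi(t-\rho)$. This function is odd and concave on $[0,\infty)$, with $0\le q'\le2L\rho$ and $|q|\le2L\rho^2$. Each secant line of $q$ thus has slope in $[0,2L\rho]$ and intercept of modulus at most $2L\rho^2$. For all $z,z'$ and real $\alpha,\beta$, it follows that
$$\sum_j\big(\alpha q(z_j)+\beta q(z_j')\big)^2\le8L^2\rho^2\big(\|\alpha z+\beta z'\|^2+d\rho^2(\alpha+\beta)^2\big).$$

Let $\Sigma$ be the $2\times2$ covariance of the two answers, and let $\mu_j=(q(z_j),q(z_j'))^\top$. The inequality says that $\sum_j\mu_j\mu_j^\top\preceq(8L^2\rho^2/\sigma^2)\Sigma$. The Kullback–Leibler divergences of one query, summed over the $d$ flips, therefore total
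$$\tfrac12\sum_j\mu_j^\top\Sigma^+\mu_j\le\frac{8L^2\rho^2}{\sigma^2}=\frac{128\epsilon^2}{d\sigma^2}.$$

Suppose $N\le d^2\sigma^2/(6400\epsilon^2)$. By the chain rule and Pinsker's inequality, the total variation distance caused by a flip is at most $0.1$ on average over $j$. For the output $\hat z$, the expected fraction of indices with $v_j\hat z_j\le0$ is then at least $0.45$. So this fraction is at least $0.1$ with probability at least $0.35$.

Each such index has $|\partial_jf_v(\hat z)|=L\rho$, which gives $\|\nabla f_v(\hat z)\|^2\ge1.6\epsilon^2$. After restoring the conditioning, the algorithm fails with probability at least $0.34>1/3$. Hence $N>d^2\sigma^2/(6400\epsilon^2)$, which is the claimed bound. ∎
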